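# Sharp dimension thresholds for the intrinsic consistency of Laplace power-expected-posterior priors in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace power-expected-posterior (LPEP) prior for logistic regression averages normal distributions over non-separable imaginary training samples. For a fixed number $p$ of covariates, it approaches a closed-form mixture of $g$-priors, its intrinsic prior. We determine how far this property extends, in total variation, when $p$ grows with the sample size $n$. For designs with leverages $O(p/n)$, it holds uniformly over models if $p=o(n^{2/3})$, and an orthogonal two-level design shows that this order cannot be improved. For Gaussian designs with $p=o(n/\log n)$, the critical model size is $n^{4/5}$ under the unit information and hyper-$g/n$ versions of the prior, and $n^{3/4}$ under the robust version. For these Gaussian designs and models of larger order, the LPEP prior is asymptotically singular to every mixture of $g$-priors with slopes centered at zero.

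## 1 Introduction

Expected-posterior priors (Pérez and Berger, 2002) and their power versions (Fouskakis et al., 2015, 2018) use imaginary data to turn an improper prior into one suitable for model comparison. They depend on the sample size and the design, so it is natural to ask which prior they amount to in large samples. Bayarri et al. (2012) include the existence of a proper limit, known as intrinsic consistency, among their criteria for objective model choice.

In normal linear models, power-expected-posterior priors are exactly mixtures of $g$-priors (Fouskakis and Ntzoufras, 2022). For logistic regression, Porwal and Rodriguez (2021, 2024) introduced the LPEP prior. Theorem 3 of their 2021 paper gives an asymptotic connection with mixtures of $g$-priors for fixed $p$. That paper closes by suggesting that its asymptotic results should extend to growing $p<n$.

This paper finds the limits of that extension for intrinsic consistency, measured in total variation. The table gives the critical model sizes. The lower bounds, and all statements for Gaussian designs, assume $p=o(n/\log n)$.

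| Design | Unit information, hyper-$g/n$ | Robust |
|---|---|---|
| Worst case with leverages $O(p/n)$, full model | $n^{2/3}$ | $n^{2/3}$ |
| Independent Gaussian rows | $n^{4/5}$ | $n^{3/4}$ |

Below these orders, the imaginary sample can be replaced by a single Beta variable. This removes the maximum likelihood fit and separation check required at each update of that sample. Above them, one draw from the LPEP prior distinguishes it from every mixture of $g$-priors with slopes centered at zero.

Dimension thresholds are known for likelihood asymptotics (Portnoy, 1988; Fan et al., 2019; Sur et al., 2019), for the existence of the maximum likelihood estimator (Candès and Sur, 2020), and for Laplace expansions (Katsevich and Katsevich, 2026). Those results concern a single fit or integral, whereas the LPEP prior averages over exponentially many fits. The difference matters. In our worst-case design, the individual components of the unit information prior are already far from the intrinsic prior when $p\gg n^{1/2}$, but their average stays close until $p$ reaches order $n^{2/3}$.

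Section 2 recalls the LPEP prior, and Section 3 defines the intrinsic prior in growing dimension. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 The LPEP prior: A short review

Let $X$ be an $n\times(p+1)$ design matrix of full column rank whose first column is $\mathbf 1$. A model $\gamma$ retains the intercept and some of the covariates. Its design matrix $X_\gamma$ has $d$ columns.

Let $\mathcal Y$ be the set of $y^*\in\{0,1\}^n$ for which the full model has a finite maximum likelihood estimator. Every submodel then has one too (Albert and Anderson, 1984). Denote it by $\hat\beta_\gamma(y^*)$, its fitted probabilities by $\hat\theta_{\gamma,i}$, and the observed information by
$$H_\gamma(y^*)=X_\gamma^T\operatorname{diag}\{\hat\theta_{\gamma,i}(1-\hat\theta_{\gamma,i})\}X_\gamma .$$
This follows the general definition in Porwal and Rodriguez (2021), whose display for the logistic case prints the reciprocals of these weights.

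The *unrestricted* imaginary sample is generated by
$$t\sim\mathrm{Beta}(\tfrac12,\tfrac12),\qquad y_i^*\mid t\overset{iid}{\sim}\mathrm{Bernoulli}(t).\tag{1}$$
The LPEP prior $\Pi_\gamma^{LPEP}$ conditions (1) on $y^*\in\mathcal Y$, draws $\delta$ independently, and takes
$$\beta_\gamma\mid y^*,\delta\sim\mathsf N\big(\hat\beta_\gamma(y^*),\,\delta H_\gamma(y^*)^{-1}\big).\tag{2}$$
There are three versions:

- **Unit information (UI):** $\delta=n$.
- **Hyper-$g/n$ (HGN):** $\delta=n\delta^*$, where $\delta^*$ has density $(1+x)^{-2}$ on $(0,\infty)$.
- **Robust (R):** $1+\delta=(n+1)\delta^*/d$, where $\delta^*$ has density $\frac12x^{-3/2}$ on $(1,\infty)$.

## 3 The intrinsic prior in growing dimension

Define $\Pi^I_\gamma$ by drawing $t\sim\mathrm{Beta}(\frac12,\frac12)$, drawing $\delta$ independently as above, and taking
$$\beta_\gamma\mid t,\delta\sim\mathsf N\Big((\operatorname{logit}t,0,\dots,0)^T,\ \frac{\delta}{t(1-t)}(X_\gamma^TX_\gamma)^{-1}\Big).\tag{3}$$
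This is a mixture of $g$-priors. The factor $1/\{t(1-t)\}$ has the law of $4(1+W^2)$ with $W$ standard Cauchy. Thus even the UI version has the scale tail of the horseshoe prior (Carvalho et al., 2010).

If $p$ is fixed and $X^TX/n$ has a positive definite limit, then (3) has a proper limit. Theorem 3 of Porwal and Rodriguez (2021) states that limit with $t=1/2$. Mixing over $t$ is needed because the mean of the sample in (1) converges to $t$. We have not compared this correction with the text of the journal version, and we claim no novelty for the fixed-$p$ limit.

Write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$. We say that the LPEP prior is *intrinsically consistent* along a sequence of designs and models if
$$\mathrm{TV}(\Pi^{LPEP}_\gamma,\Pi^I_\gamma)\to0 .$$

Our lower bounds do not depend on the choice (3). Call a prior *spherical* if the centered linear predictor has a rotation-invariant law on the span of the centered covariates of the model. This class contains (3). It also contains every proper prior whose slopes follow a mixture of zero-mean $g$-priors, as in Liang et al. (2008) or Sabanés Bové and Held (2011). We say that the LPEP prior is *asymptotically singular* if
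$$\inf_{\Pi\text{ spherical}}\mathrm{TV}(\Pi^{LPEP}_\gamma,\Pi)\to1 .$$

## 4 Thresholds for intrinsic consistency

### 4.1 Arbitrary designs

The first result requires only a bound on the leverages.

**Theorem 1.** *Let $h_F$ be the largest diagonal entry of $X(X^TX)^{-1}X^T$. If $(p+1)h_F^2\to0$, then, for each of the three versions,*
$$\max_\gamma\mathrm{TV}(\Pi^{LPEP}_\gamma,\Pi^I_\gamma)\to0 .$$
*In particular, this holds if $h_F=O(p/n)$ and $p=o(n^{2/3})$.*

The condition $h_F=O(p/n)$ holds when the entries of $X$ are uniformly bounded and the eigenvalues of $X^TX/n$ stay away from zero. Appendix B contains the proof.

### 4.2 One-way layouts

The exponent in Theorem 1 cannot be raised, even for orthogonal designs.

**Theorem 2.** *Let $X$ be a one-way layout with $p+1$ groups of equal size, and let $\gamma$ be the full model. If $p/n^{2/3}\to\infty$ and $p=o(n/\log n)$, then all three versions are asymptotically singular.*

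When $p+1$ is a power of two, a Hadamard matrix codes this layout with entries $\pm1$ and $X^TX=nI$. The proof is in Appendix D. There we also show that a typical single component (2) of the UI prior is asymptotically singular as soon as $p/n^{1/2}\to\infty$. Theorem 1 therefore cannot be obtained from convergence of the components.

### 4.3 Gaussian designs

Gaussian designs allow larger models, and their threshold depends on the hyperprior.

**Theorem 3.** *Let the covariate vectors be independent draws from a nonsingular $p$-variate normal distribution, with $p=o(n/\log n)$. Let $\gamma$ be a nonrandom sequence of models of dimension $d$. Put $d_n^*=n^{4/5}$ for UI and HGN, and $d_n^*=n^{3/4}$ for R. The following hold in probability over the design.*

*(a) If $d/d_n^*\to0$, the LPEP prior is intrinsically consistent.*

*(b) If $d/d_n^*\to\infty$, it is asymptotically singular.*

The proof is in Appendix E. Under UI and HGN, the imaginary sample affects the slopes mainly through $H_\gamma(y^*)$, and a statistic of degree four detects this effect. Under R, $\delta$ is smaller and the center of (2) matters too. Its correlation with $H_\gamma(y^*)$ creates skewness, which becomes detectable earlier.

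### 4.4 A general criterion

Theorems 2 and 3 rest on a common criterion. Let $P$ be the hat matrix of $X_\gamma$, and set
$$\alpha=d/n,\qquad h=\max_iP_{ii},\qquad Z=I-\mathbf 1\mathbf 1^T/n,\qquad P^\circ=ZP .$$
With $P\circ P$ denoting the entrywise square, define
$$\lambda=\max\{x^T(P\circ P)x:\ |x|=1,\ x\perp\mathbf 1\},\qquad \Theta=\sum_{i,j}(P^\circ_{ij})^3 .$$
The number $\lambda$ measures how strongly unequal weights can distort the information matrix.

**Theorem 4.** *Consider a sequence of designs and models such that:*

*(i) under (1), $\Pr(y^*\in\mathcal Y)\to1$ and $\max_i|\hat\theta_{\gamma,i}-t|\to0$ in probability;*

*(ii) $\sqrt n\le d=o(n)$, $h=O(\alpha)$ and $\sum_i(P_{ii}-\alpha)^2=O(\alpha)$;*

*(iii) $\lambda=O(\lambda_n)$, where $\alpha^2\le\lambda_n\le\alpha$.*

*Put $\Delta_n=d\lambda_n^2$ for UI and HGN, and $\Delta_n=d\lambda_n\alpha$ for R.*

*(a) If $\Delta_n\to0$, the LPEP prior is intrinsically consistent.*

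*(b) Suppose that $\Delta_n\to\infty$, that $\Theta\ge c\,d\lambda_n$ for a constant $c>0$, and that $\min_{i,j}P^\circ_{ij}\ge-o(\lambda_n)$. Then it is asymptotically singular.*

Part (a) is proved in Appendix B by the truncated second moment method (see Ingster and Suslina, 2003). Part (b) is proved in Appendix C. Its quartic statistic adapts the idea of Breusch and Pagan (1979) of regressing squares on the covariates.

### 4.5 Posterior distributions

Fix any prior on the model space that does not depend on the design. The distance between the two joint laws of $(\gamma,\beta_\gamma,y)$ is the prior average of $\mathrm{TV}(\Pi^{LPEP}_\gamma,\Pi^I_\gamma)$. The expected distance between the two posteriors of $(\gamma,\beta_\gamma)$, with $y$ drawn from either prior predictive, is at most twice this average. It therefore vanishes under Theorem 1, and for Gaussian designs with $p=o(d_n^*)$.

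## 5 Discussion

The LPEP prior stops behaving like a mixture of $g$-priors well before separation becomes an issue. In all our lower bounds, the restriction to $\mathcal Y$ removes a vanishing amount of probability. The failure comes from fluctuations of the fit among ordinary imaginary samples. At $n=500$, the three critical powers are about 63, 106 and 144. These are comparable to the 100 covariates in the simulations of Porwal and Rodriguez (2021), although our results do not determine finite-sample constants.

The lower bounds concern the priors themselves. They do not imply inconsistent model selection, and Section 4.5 makes no claim at a fixed true parameter. We have not determined the limiting distance inside the critical windows, or treated $p$ of order $n/\log n$ and larger. Whether special designs remain intrinsically consistent beyond $n^{4/5}$ is also left open.

## Appendix A: Notation and two lemmas

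We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For symmetric $M$, let $\|M\|_4=(\operatorname{tr}M^4)^{1/4}$. Functions and powers of vectors act coordinatewise, and a bar denotes the average of the coordinates.

Whenever $\Pr(y^*\in\mathcal Y)\to1$, we may use the unrestricted law (1) at a cost of $o(1)$ in total variation. By dominated convergence, we may then fix $t\ne1/2$ and $\delta^*$. Passing to subsequences allows condition (i) of Theorem 4 to be used given $t$, for almost every $t$. Constants may depend on $t$ and $\delta^*$.

Set
$$\tau=t(1-t),\quad\kappa=\frac{1-2t}{2\tau},\quad\varepsilon=\frac1\delta,\quad\xi=y^*-t\mathbf 1,\quad u=P\xi,\quad f=u^2-\tau\operatorname{diag}P .$$
Then $\mathsf Ef=0$. Also $\varepsilon\asymp1/n$ for UI and HGN, and $\varepsilon\asymp\alpha$ for R.

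Let $U=[n^{-1/2}\mathbf 1,U^\circ]$ be an orthonormal basis of the column space of $X_\gamma$, and put $\mathcal A(x)=U^T\operatorname{diag}(x)U$. The nonnegative matrix $P\circ P$ has row sums $P_{ii}$. Hence
$$\|\mathcal A(x)\|\le|x|_\infty,\qquad\|\mathcal A(x)\|_F^2=x^T(P\circ P)x\le h|x|^2,\qquad\|\mathcal A(Zx)\|_F^2\le\lambda|x|^2.\tag{4}$$

We use the moment generating function form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013), combined with Hoeffding's lemma. There are constants $c,C>0$ such that, for symmetric $M$ with $\|M\|\le c$,
$$\log\mathsf E\exp(b^T\xi+\xi^TM\xi-\tau\operatorname{tr}M)\le C(|b|^2+\|M\|_F^2).\tag{5}$$
By scaling, any such centered polynomial has subexponential tails on the scale $|b|+\|M\|_F$. In particular, $x^Tf$ has scale $\|\mathcal A(x)\|_F$, since its matrix is $U\mathcal A(x)U^T$. Thus $f_i$ and $(Pf)_i$ have scale at most $h$, while $u_i$ has scale $\sqrt{P_{ii}}$.

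Finally, Pinsker's inequality gives
$$\mathrm{TV}\big(\mathsf N(m,\Sigma),\mathsf N(m',\Sigma')\big)\le C(|m-m'|+\|\Sigma-\Sigma'\|_F)\tag{6}$$
when both covariance matrices have eigenvalues in $[1/2,2]$.

### A.1 Expansion of the fit

Define
$$\rho(x)=\operatorname{logit}^{-1}(\operatorname{logit}t+x/\tau)-t-x=\kappa x^2+O(|x|^3).$$
If the fitted linear predictor is $(\operatorname{logit}t)\mathbf 1+v/\tau$, the score equation reads $v=u-P\rho(v)$. The information weights are $\tau\{1+\rho'(v_i)\}$.

Choose $r_0>0$ with $|\rho'|\le1/2$ on $[-r_0,r_0]$. Let $[x]$ denote $x$ clipped to this interval, and put $\tilde\rho(x)=\rho([x])$. From now on, $v$ is the unique fixed point of the contraction $v\mapsto u-P\tilde\rho(v)$. For every vector $w$,
$$|v-w|\le2|u-P\tilde\rho(w)-w|.\tag{7}$$

Set $a=\rho'([v])$ and $A=\mathcal A(a)$. If $|v|_\infty\le r_0$, then $v$ solves the original score equation, so the maximum likelihood estimator exists. Conversely, condition (i) implies that $v$ is the actual fit with probability tending to one, and that $|v|_\infty=o_P(1)$. When $|v|_\infty\le r_0$, (2) becomes
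$$\sqrt{\tau\varepsilon}\,U^T\{X_\gamma\beta_\gamma-(\operatorname{logit}t)\mathbf 1\}\sim\mathsf N\big(\sqrt{\varepsilon/\tau}\,U^Tv,\ (I+A)^{-1}\big).\tag{8}$$

**Lemma 1.** *(a) For any design,*
$$|v-u|^2+|a-2\kappa u|^2+|\tilde\rho(v)|^2+|f|^2=O_P(dh).$$
*If $dh^2\to0$, then $|v|_\infty=o_P(1)$.*

*(b) Under conditions (i)–(iii) of Theorem 4, with $L_0=\frac12\rho'''(0)I-2\kappa^2P$,*
$$|v-u+\kappa\tau\alpha\mathbf 1|^2=O_P(d\lambda_n),\qquad|Z(a-2\kappa u-L_0f)|^2=O_P(d\alpha^2),$$
*and $\bar a=-\alpha+O_P(n^{-1/2}+\alpha^2)$.*

*Proof.* (a) We have $\mathsf E|u^2|^2\le C\sum_iP_{ii}^2\le Cdh$. The functions $\tilde\rho(x)$ and $\rho'([x])-2\kappa x$ are Lipschitz and bounded in absolute value by $Cx^2$. The first claim now follows from (7) with $w=u$.

Since $v-u$ is in the range of $P$, we have $|v-u|_\infty\le\sqrt h\,|v-u|=O_P(h\sqrt d)$. Also $\mathsf E|u|_\infty^6\le C\sum_iP_{ii}^3\le Cdh^2$. This proves the second claim.

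(b) Take $w=u-\kappa(\tau\alpha\mathbf 1+Pf)$. Then
$$u-P\tilde\rho(w)-w=P\{\kappa u^2-\tilde\rho(w)\}-\kappa\tau P(\operatorname{diag}P-\alpha\mathbf 1).$$
For each fixed $k$, the $L^k$ norms of $u_i$ and $w_i-u_i$ are $O(\sqrt\alpha)$ and $O(\alpha)$. Hence $|w_i|^3+|w_i^2-u_i^2|$ has $L^2$ norm $O(\alpha^{3/2})$. Up to a constant, this quantity bounds both
$$|\tilde\rho(w_i)-\kappa u_i^2|\quad\text{and}\quad|\rho'([w_i])-2\kappa w_i-\tfrac12\rho'''(0)u_i^2|.$$
Since $d\ge\sqrt n$, (7) gives $|v-w|^2=O_P(n\alpha^3+\alpha)=O_P(d\alpha^2)$. The expansion of $Za$ follows by substituting for $w$ and $u^2$.

Applying (4) and (5) to each column of $U$ gives $\mathsf E|Pf|^2\le C(d\lambda+h)=O(d\lambda_n)$. This proves the expansion of $v$.

For the average of $a$, put $r=\hat\theta_\gamma-t\mathbf 1=v+\rho(v)$. Then $\tau a=(1-2t)r-r^2$ and $Pr=u$. Therefore $\bar r=\bar\xi=O_P(n^{-1/2})$, and
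$$|r|^2=|u|^2+|(I-P)\rho(v)|^2=\tau d+O_P(\sqrt d+d\alpha).$$
Averaging the identity for $\tau a$ finishes the proof. $\square$

### A.2 Averaging over the imaginary sample

**Lemma 2.** *Suppose that $\alpha\to0$, $\varepsilon=O(\alpha)$, $\lambda=O(\lambda_n)$, $\lambda_n\ge\alpha^2$ and $d\lambda_n(\lambda_n+\varepsilon)\to0$. Let*
$$B=\mathcal A\big(Z(2\kappa u+Lf)\big),$$
*where $L$ is nonrandom and $\|L\|=O(1)$. Assume that $\|B\|_4=o_P(1)$, and that either $L=0$ or $\varepsilon=O(\lambda_n)$. Put $s=1+\alpha+\varepsilon$. Then the mixture over $\xi$ of*
$$\mathsf N\big(\sqrt{\varepsilon/\tau}\,U^T\xi,\ (1+\alpha)I-B\big)$$
*is within $o(1)$ of $\mathsf N(0,sI)$ in total variation. Components with $\|B\|>1/2$ may be defined arbitrarily.*

*Proof.* Rescale by $s^{-1/2}$ and put $\epsilon=\varepsilon/s$. The components become $\mathsf N(m,I+D)$, with
$$m=\sqrt{\epsilon/\tau}\,U^T\xi,\qquad D=-\epsilon I-B/s .$$
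Since $\epsilon^2=O(\lambda_n)$, we have $\|D\|_4=o_P(1)$ and $\|D\|_F^2=O_P(d\lambda_n)$.

Let $\ell_\xi$ be the density of a component relative to $\mathsf N(0,I)$. Let primes refer to an independent copy of $\xi$. Completing the square gives
$$\begin{aligned}\log\int\ell_\xi\ell_{\xi'}\,d\mathsf N(0,I)={}&-\tfrac12\log\det(I-DD')+m^T(I-D'D)^{-1}m'\\&+\tfrac12m^TD'(I-DD')^{-1}m+\tfrac12m'^TD(I-D'D)^{-1}m'.\end{aligned}$$
Suppose $\|D\|,\|D'\|\le1/2$. Expand the logarithm, and use
$$(I-D'D)^{-1}=I+D'(I-DD')^{-1}D,\qquad\|DD'\|_F^2\le\|D\|_4^2\|D'\|_4^2 .$$
The right-hand side is then at most
$$\tfrac12\{F(\xi,\xi')+F(\xi',\xi)\}+\|D\|_4^2\|D'\|_4^2,\tag{9}$$
where
$$F(\xi,\xi')=\tfrac12\operatorname{tr}(DD')+m^Tm'+m^T(D'+2D'^2)m .$$

We claim that $\log\mathsf E_\xi e^{F(\xi,\xi')}\le o_P(1)$. Since $\mathsf E\,mm^T=\epsilon I$, we can write $F=m^Tm'+c(\xi')+R$, with
$$\begin{aligned}c(\xi')&=\tfrac12\epsilon\operatorname{tr}D'+2\epsilon\|D'\|_F^2,\\R&=-\operatorname{tr}(BD')/(2s)+\operatorname{tr}\{(D'+2D'^2)(mm^T-\epsilon I)\}.\end{aligned}$$

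*The constant term.* For symmetric $M$, (4) gives $\operatorname{tr}(BM)=q_M^T(2\kappa u+Lf)$ for a vector with $|q_M|\le\sqrt\lambda\,\|M\|_F$. Taking $M=I$ and using (5) shows that $\operatorname{tr}B'=O_P(\sqrt{d\lambda_n})$. Hence
$$c(\xi')=-\tfrac12\epsilon^2d+o_P(1).$$

*The linear term.* We have $m^Tm'=x^T\xi$ with $x=\epsilon u'/\tau$. Moreover,
$$\tau|x|^2=\epsilon^2d+O_P(\epsilon^2\sqrt d),\qquad\sum_i|x_i|^3=O_P(\epsilon^3d).$$
Both $O_P$ terms vanish. The Bernoulli cumulant generating function has a bounded third derivative. Therefore, for $0<\eta\le1$,
$$\frac1{1+\eta}\log\mathsf E_\xi e^{(1+\eta)m^Tm'}\le\tfrac12(1+\eta)\epsilon^2d+o_P(1).$$

*The remainder.* Given $\xi'$, $R$ is a centered polynomial of the form in (5). The sum of its squared coefficients is
$$O\{(\lambda+\epsilon^2)\|D'\|_F^2\}=O_P(d\lambda_n^2).$$
Choose $\eta=\min(1,\lambda_n/\epsilon)$. The quadratic part of $R/\eta$ has operator norm $o_P(1)$, for the following reasons. The part from $mm^T$ has norm $O(\epsilon\|D'\|/\eta)=O(\|D'\|)$. The part from $Lf$ occurs only when $\eta$ is bounded below, and has norm $O(|q_{D'}|)=o_P(1)$.

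Thus (5) applies to $(1+\eta)R/\eta$. Hölder's inequality yields
$$\log\mathsf E_\xi e^F\le\tfrac12\eta\epsilon^2d+O_P(d\lambda_n^2/\eta)+o_P(1)=O_P\{d\lambda_n(\lambda_n+\epsilon)\}+o_P(1),$$
which proves the claim.

Choose a set $\mathcal G$ of samples with probability tending to one, on which $\|D'\|_4$ and $\log\mathsf E_\xi e^{F(\xi,\xi')}$ are bounded above by a deterministic $o(1)$. Let $\ell=\mathsf E_\xi[\mathbf 1_{\mathcal G}(\xi)\ell_\xi]$. Under $\mathsf N(0,I)$, its mean tends to one. By (9) and Cauchy–Schwarz, its second moment is at most
$$e^{o(1)}\,\mathsf E\big[\mathbf 1_{\mathcal G}(\xi')e^{F(\xi,\xi')}\big]\le1+o(1).$$
Hence $\ell\to1$ in $L^2$. The discarded components have total mass $o(1)$. $\square$

## Appendix B: Proofs of Theorems 1 and 4(a) (Intrinsic consistency)

We prove intrinsic consistency in two settings.

- **Setting I:** $dh^2\to0$ and $\Pr(y^*\in\mathcal Y)\to1$. Take $\lambda_n=h$ and $L=0$.
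- **Setting II:** the assumptions of Theorem 4(a) hold. Take $L=L_0$ for UI and HGN, and $L=0$ for R.

Setting I implies Theorem 1. Indeed, Lemma 1(a) for the full model gives $\Pr(y^*\in\mathcal Y)\to1$. Every submodel has $dh^2\le(p+1)h_F^2$, so we may follow the sequence of models attaining the maximum.

**Step 1: Approximating the components.** Let $B$ be as in Lemma 2. We show that
$$\varepsilon|v-u+\kappa\tau\alpha\mathbf 1|^2=o_P(1),\qquad\|A+\alpha I-B\|_F^2=o_P(1).\tag{10}$$

In Setting I, the first quantity is $O_P(\varepsilon dh+\varepsilon d\alpha)=O_P(dh^2)$. Also
$$A+\alpha I-B=\mathcal A(a-2\kappa u)+(2\kappa\bar\xi+\alpha)I,$$
so the second quantity is $O_P(dh^2+\alpha)$.

In Setting II, Lemma 1(b) bounds the first quantity by $O_P(\varepsilon d\lambda_n)=O_P(\Delta_n)$. With $L=L_0$, the second is $O_P(\alpha+d\alpha^4+d\alpha^2\lambda_n)=o_P(1)$. Replacing $L_0$ by zero adds $O_P(d\alpha\lambda_n)$, which vanishes under R. This proves (10).

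Next we show that $\|B\|_4=o_P(1)$. Write $\mathcal A(Zu)=\sum_k\xi_kC_k$, where $C_k=\mathcal A(P^\circ e_k)$. Expanding the fourth power and using $|\operatorname{tr}(C_jC_kC_jC_k)|\le\operatorname{tr}(C_j^2C_k^2)$ gives
$$\mathsf E\|\mathcal A(Zu)\|_4^4\le3\operatorname{tr}\Gamma^2,\qquad\Gamma=\sum_kC_k^2=U^T(P^\circ\circ P)U\preceq U^T(P\circ P)U .$$
The last matrix has at most one eigenvalue above $\lambda$, and none above $h$. Hence $\operatorname{tr}\Gamma^2\le d\lambda^2+h^2\to0$.

When $L=L_0$, (5) gives $|ZLf|_\infty=O_P(\alpha\log n)$. By (4),
$$\|\mathcal A(ZLf)\|_4^4=O_P(\alpha^2\log^2n\cdot\lambda_nd\alpha)=O_P(d\lambda_n^2\,\alpha\log^2n).$$
This vanishes because $n\alpha^5\le d\lambda_n^2\to0$.

It follows from (10) that $\|A\|_4=o_P(1)$. Thus $\|(I+A)^{-1}-(I-A)\|_F\le2\|A\|_4^2=o_P(1)$. By (6), the law in (8) is within $o_P(1)$ of
$$\mathsf N\big(\sqrt{\varepsilon/\tau}\,U^T(\xi-\kappa\tau\alpha\mathbf 1),\ (1+\alpha)I-B\big).$$

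**Step 2: Averaging over $\xi$.** All hypotheses of Lemma 2 hold. Given $(t,\delta)$, the law of $X_\gamma\beta_\gamma$ is therefore within $o(1)$ of
$$\mathsf N\big((\operatorname{logit}t-\kappa\alpha)\mathbf 1,\ s\delta\tau^{-1}P\big),\qquad s\delta=(1+\alpha)\delta+1.\tag{11}$$

**Step 3: Averaging over $t$ and $\delta$.** The remaining shift and inflation need not be negligible for fixed $(t,\delta)$, but the mixing distribution absorbs them. We use an elementary fact. Suppose maps converge to the identity in $C^1$ on compact subsets of an open set that carries a probability density. Then the images of that distribution converge to it in total variation.

For HGN and R, define
$$\operatorname{logit}t'=\operatorname{logit}t-\kappa\alpha,\qquad\delta'=s\delta\,t'(1-t')/\tau .$$
Then (11) is exactly the component of (3) with parameters $(t',\delta')$. In the coordinates $(t,\delta^*)$, whose density does not depend on $n$, this map converges to the identity in $C^1$ on compact sets.

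For UI, choose $t'$ on the same side of $1/2$ as $t$, with $t'(1-t')=\tau/s$. This map converges to the identity in $C^1$ on compact subsets of $(0,1)\setminus\{1/2\}$. The component of (3) at $t'$ has the same covariance as (11). Their means differ by $o(1)\mathbf 1$, which has Mahalanobis length $o(1)$ because $\delta=n$.

In each case, the mixture of (11) is within $o(1)$ of $\Pi_\gamma^I$. $\square$

## Appendix C: Proof of Theorem 4(b) (Asymptotic singularity)

Put $N=d-1$, $u^\circ=Zu$, $v^\circ=Zv$ and $\mathcal A^\circ(x)=U^{\circ T}\operatorname{diag}(x)U^\circ$. Let $\omega_i\in\mathbb R^N$ be the rows of $U^\circ$, and set
$$z=\sqrt{\tau\varepsilon}\,U^{\circ T}X_\gamma\beta_\gamma,\qquad\hat s=|z|^2/N .$$

We construct a statistic of $z/|z|$, defined as zero if $z=0$. It does not depend on $t$ or $\delta$. Under every spherical prior, $z/|z|$ is uniform given $z\ne0$. It therefore suffices to show that the statistic is tight when $z\sim\mathsf N(0,I)$ and diverges under the LPEP prior.

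By (8), given $\xi$, we have $z\sim\mathsf N(\sqrt{\varepsilon/\tau}\,U^{\circ T}v,\Sigma)$, where $\Sigma$ is the lower right block of $(I+A)^{-1}$. Lemma 1 and (4) give
$$A=\bar aI+2\kappa\mathcal A(u^\circ)+\mathcal A\{Z(a-2\kappa u)\},\qquad\|A\|_F^2=O_P(d\lambda_n).$$
The last summand has squared Frobenius norm $O_P(d\alpha\lambda_n)$. Condition (i) gives $\|A\|=o_P(1)$. Consequently $\|\Sigma-I\|=o_P(1)$, and with $G=\mathcal A^\circ(u^\circ)$,
$$\|\Sigma-(1-\bar a)I+2\kappa G\|_F=o_P(\sqrt{d\lambda_n}).\tag{12}$$

Let $M=P^\circ(P^\circ\circ P^\circ)P^\circ$. Then $0\preceq M\preceq\lambda P^\circ$, $\operatorname{tr}M=\Theta$ and $\|G\|_F^2=\xi^TM\xi$. Since $\Theta\ge c\,d\lambda_n$ and $\|M\|_F^2\le d\lambda^2$, (5) gives
$$\|G\|_F^2=\tau\Theta\{1+o_P(1)\},\qquad\Theta\asymp d\lambda_n.\tag{13}$$
Condition (ii) also gives
$$|\operatorname{tr}\mathcal A^\circ(x)|=O(\sqrt\alpha\,|x|)\qquad\text{for }x\perp\mathbf 1.\tag{14}$$

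### C.1 Unit information and hyper-$g/n$

Here the mean of $z$ has squared length $O_P(\alpha)$, so (6) allows us to drop it. After rescaling, $z\sim\mathsf N(0,I+D)$ with $D=N\Sigma/\operatorname{tr}\Sigma-I$. By (12) and (14),
$$\operatorname{tr}D=0,\qquad\|D\|=o_P(1),\qquad\|D+2\kappa G\|_F=o_P(\sqrt{d\lambda_n}).\tag{15}$$

Let $T$ be the symmetrization of
$$\sum_{i,j}P^\circ_{ij}\,\omega_i\otimes\omega_i\otimes\omega_j\otimes\omega_j .$$
Write $T[D]$ for the matrix obtained by contracting two indices of $T$ with $D$. Define
$$Q_x(z)=\langle T,z^{\otimes4}\rangle-6x\,z^TT[I]z+3x^2\langle T,I\otimes I\rangle .$$
Our statistic is $Q_{\hat s}(z)/(\hat s^2\sqrt d\,\lambda_n)$, which depends only on $z/|z|$.

For $z\sim\mathsf N(0,I+D)$, the Hermite expansion is
$$Q_1(z)=3\langle T,D\otimes D\rangle+6\langle T[D],zz^T-I-D\rangle+W_4,$$
where $W_4$ is a centered Wick polynomial of degree four with variance $O(\|T\|_F^2)$. Moreover,
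$$Q_{\hat s}-Q_1=-6(\hat s-1)\langle T[I],zz^T-I\rangle+3(\hat s-1)^2\langle T,I\otimes I\rangle .$$
We have $\hat s-1=O_P(N^{-1/2})$, together with
$$|\langle T[I],D\rangle|\le\sqrt N\|T[D]\|_F,\qquad\|T[I]\|_F\le\sqrt N\|T\|_F,\qquad|\langle T,I\otimes I\rangle|\le N\|T\|_F .$$
These bounds give
$$Q_{\hat s}(z)=3\langle T,D\otimes D\rangle+O_P(\|T\|_F+\|T[D]\|_F).\tag{16}$$

Symmetrization does not increase the norm, so $\|T\|_F^2\le\operatorname{tr}M^2\le d\lambda^2$. Taking $D=0$ in (16) proves tightness under $\mathsf N(0,I)$.

For the LPEP prior, put $E=U^\circ DU^{\circ T}$ and $q=\operatorname{diag}E$. Direct contraction gives
$$\begin{aligned}T[D]&=\tfrac13\mathcal A^\circ(P^\circ q)+\tfrac23U^{\circ T}(P^\circ\circ E)U^\circ,\\3\langle T,D\otimes D\rangle&=|P^\circ q|^2+2\sum_{i,j}P^\circ_{ij}E_{ij}^2 .\end{aligned}$$
Since $|q|\le\sqrt h\,\|D\|_F$ and $|P^\circ_{ij}|\le h$, we get $\|T[D]\|_F\le h\|D\|_F=O_P(\sqrt d\,\lambda_n)$.

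The last sum is at least $-o(\lambda_n)\|D\|_F^2=-o_P(d\lambda_n^2)$. By (13) and (15),
$$|P^\circ q|^2\ge\frac{(q^Tu^\circ)^2}{|u^\circ|^2}=\frac{\{\operatorname{tr}(DG)\}^2}{|u^\circ|^2}=\frac{4\kappa^2\tau\Theta^2}{d}\{1+o_P(1)\}.$$
The right-hand side is of order $d\lambda_n^2$, because $\kappa\ne0$. By (16), the statistic is at least a constant times $\sqrt{\Delta_n}$ with probability tending to one.

### C.2 Robust

Now $\varepsilon\asymp\alpha$. Put $\zeta=U^\circ z$ and use the statistic
$$\Big|\sum_i\zeta_i^3\Big|\Big/\big(\hat s^{3/2}\sqrt{d\lambda_n}\big).$$
Write $\zeta=\mu+\chi$, where $\mu=\sqrt{\varepsilon/\tau}\,v^\circ$ and $\chi\sim\mathsf N(0,U^\circ\Sigma U^{\circ T})$. Then $\hat s\to1$ in probability. We examine the four terms of $\sum_i(\mu_i+\chi_i)^3$.

*The term $\sum_i\chi_i^3$.* The tensor $\sum_i\omega_i^{\otimes3}$ has squared norm $\Theta$. By (4), its contraction with $\Sigma$ has squared norm at most $\lambda\|\Sigma\|_F^2$. The term is therefore centered with variance $O(d\lambda_n)$. With $\Sigma=I$, this proves tightness under $\mathsf N(0,I)$.

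*The term $3\sum_i\mu_i^2\chi_i$.* Put $e=v^\circ-u^\circ$. Lemma 1(b) gives $|e|^2=O_P(d\lambda_n)$. Since
$$(v_i^\circ)^2\le(u_i^\circ)^2+2|v^\circ|_\infty|e_i|,$$
both $|(u^\circ)^2|^2$ and $|(v^\circ)^2|^2$ are $O_P(d\alpha)$. The term is centered with conditional variance $O_P(\varepsilon^2d\alpha)=O_P(d\lambda_n)$.

*The term $\sum_i\mu_i^3$.* The cubic form $\sum_i(u_i^\circ)^3$ in $\xi$ has coefficients $S_{jkl}=\sum_iP^\circ_{ij}P^\circ_{ik}P^\circ_{il}$. They satisfy
$$\|S\|_F^2=\sum_jS_{jjj}=\Theta,\qquad\sum_l\Big(\sum_jS_{jjl}\Big)^2=|P^\circ\operatorname{diag}P^\circ|^2=O(\alpha).$$
Split the form by the number of distinct indices and center each power of $\xi_j$. This shows that its mean is $O(\Theta)$ and its variance is $O(\Theta+\alpha)$. By Cauchy–Schwarz, replacing $u^\circ$ with $v^\circ$ changes it by $O_P(d\sqrt{\lambda_n\alpha})$. As $\lambda_n\ge\alpha^2$,
$$\sum_i\mu_i^3=O_P\big(\varepsilon^{3/2}d\sqrt{\lambda_n\alpha}\big)=o_P(\sqrt\varepsilon\,d\lambda_n).$$

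*The term $3\sum_i\mu_i\chi_i^2$.* Its conditional variance is $O(\lambda|\mu|^2)=O_P(d\lambda_n)$. Its conditional mean is $3\sqrt{\varepsilon/\tau}\operatorname{tr}\{\mathcal A^\circ(v^\circ)\Sigma\}$. We have $\|\mathcal A^\circ(v^\circ)-G\|_F=o_P(\sqrt{d\lambda_n})$. By (14),
$$\operatorname{tr}\mathcal A^\circ(v^\circ)=O_P(\sqrt{d\alpha})=o_P(d\lambda_n),$$
since $(d\lambda_n)^2\ge d\alpha\Delta_n$. Equations (12) and (13) now give $\operatorname{tr}\{\mathcal A^\circ(v^\circ)\Sigma\}=-2\kappa\tau\Theta\{1+o_P(1)\}$.

Adding the four terms,
$$\sum_i\zeta_i^3=-6\kappa\sqrt{\tau\varepsilon}\,\Theta\{1+o_P(1)\}+O_P(\sqrt{d\lambda_n}).$$
The statistic is of order $\sqrt{\varepsilon d\lambda_n}\asymp\sqrt{\Delta_n}$, and so diverges. $\square$

## Appendix D: Proof of Theorem 2 (One-way layouts)

Each group has $k=n/d$ observations, and $k/\log n\to\infty$. The fitted probabilities are the group means, so Hoeffding's inequality gives condition (i).

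The entries of $P$ equal $1/k=\alpha$ within groups and zero between groups. Thus (ii) holds, and (iii) holds with $\lambda_n=\alpha$. Moreover, $\min_{i,j}P^\circ_{ij}=-1/n=o(\alpha)$, and
$$\Theta=nk(1/k-1/n)^3-(n-k)/n^2\sim d\alpha .$$
For all three versions, $\Delta_n=d^3/n^2\to\infty$. Theorem 4(b) applies. $\square$

It remains to justify the remark after Theorem 2. For UI with $d=o(n/\log n)$, the derivation of (13) and (15) needs only $d^2/n\to\infty$. It gives $\|D\|_F^2\asymp d^2/n$ with probability tending to one. For a fixed such sample, consider $z^TDz/\hat s$. This statistic is $\|D\|_F^2\{1+o_P(1)\}$ under the component (2), and $O_P(\|D\|_F)$ under every spherical prior.

## Appendix E: Proof of Theorem 3 (Gaussian designs)

The priors on the linear predictor depend only on the column spaces involved. When checking conditions for a given model, we may therefore assume that the rows $x_i$ of $X_\gamma$ consist of a one followed by independent standard normals. Standard Gaussian bounds give $X_\gamma^TX_\gamma\succeq(n/2)I$ with probability tending to one, and $\max_i|x_i|^2=O_P(d+\log n)$. Hence $h=O_P\{(d+\log n)/n\}$.

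**Condition (i).** We use a leave-one-out argument, as in Sur et al. (2019). Let $\psi(x)=x+\tilde\rho(x)$, whose slopes lie in $[1/2,3/2]$. Then $v=X_\gamma b$, where
$$\sum_jx_j\{\psi(x_j^Tb)-\xi_j\}=0 .$$
Let $b^{(i)}$ solve this equation with observation $i$ omitted. Strong monotonicity gives
$$|v_i-x_i^Tb^{(i)}|\le2h\big(1+\tfrac32|x_i^Tb^{(i)}|\big),\qquad|b^{(i)}|\le\frac{2(|X_\gamma^T\xi|+|x_i|)}{(1-h)\lambda_{\min}(X_\gamma^TX_\gamma)} .$$
Thus $\max_i|b^{(i)}|=O_P(\sqrt\alpha)$. Since $x_i$ is independent of $b^{(i)}$, a union bound gives $\max_i|x_i^Tb^{(i)}|=O_P(\sqrt{\alpha\log n})$. Therefore $|v|_\infty=o_P(1)$. Applying this to both $\gamma$ and the full model proves (i).

If $d<\sqrt n$, then $dh^2=o_P(1)$, and Setting I of Appendix B applies. Assume from now on that $d\ge\sqrt n$.

**Condition (ii).** The matrix $P^\circ$ projects onto a uniformly distributed subspace of $\mathbf 1^\perp$ of dimension $d-1$. For a unit vector $x\perp\mathbf 1$,
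$$x^TP^\circ x\sim\mathrm{Beta}\{(d-1)/2,(n-d)/2\}.$$
Its variance is $O(d/n^2)$. Since $\mathsf EP_{ii}=\alpha$, this proves $\sum_i(P_{ii}-\alpha)^2=O_P(\alpha)$.

By chi-squared tail bounds, the same variable is within $C\sqrt{d\log n}/n$ of its mean with probability at least $1-n^{-4}$. Polarization with the vectors $Z(e_i\pm e_j)$ then gives
$$\max_{i\ne j}|P^\circ_{ij}|=O_P\big(\sqrt{d\log n}/n\big).\tag{17}$$

**Condition (iii).** Let $Y_i=x_ix_i^T-I$ and $K_{ij}=\operatorname{tr}(Y_iY_j)$. For $w\perp\mathbf 1$, we have $\sum_iw_ix_ix_i^T=\sum_iw_iY_i$. Thus $\lambda\le4\|K\|/n^2$ with probability tending to one. Sharper bounds for closely related matrices appear in Bandeira et al. (2023), but a fourth moment suffices here.

The diagonal entries of $K$ are $O_P(d^2)$, uniformly. Let $K_0$ be its off-diagonal part. The covariance operator $\mathcal C$ of $Y_i$ has norm at most 2 and rank at most $d^2$.

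In $\mathsf E\operatorname{tr}K_0^4$, each term with four distinct indices equals $\operatorname{tr}\mathcal C^4\le16d^2$. There are at most $2n^3$ other terms. By Hölder's inequality and Gaussian hypercontractivity, each is at most
$$\mathsf EK_{12}^4\le C(\mathsf EK_{12}^2)^2=C(\operatorname{tr}\mathcal C^2)^2=O(d^4).$$
Hence $\|K\|=O_P(d^2+n\sqrt d+n^{3/4}d)$. Condition (iii) follows with $\lambda_n=\max(\alpha^2,n^{-1/2})$.

**Conclusion.** These bounds hold with uniform constants and rates on sets of designs whose probability is arbitrarily close to one. We apply Theorem 4 on those sets. We have
$$\Delta_n=\max\Big(\frac{d^5}{n^4},\frac dn\Big)\ \text{ for UI and HGN},\qquad\Delta_n=\max\Big(\frac{d^4}{n^3},\frac{d^2}{n^{3/2}}\Big)\ \text{ for R}.$$
If $d/d_n^*\to0$, then $\Delta_n\to0$, which proves (a).

If $d/d_n^*\to\infty$, then eventually $\lambda_n=\alpha^2$, and $\Delta_n\to\infty$. The bound (17) is $o_P(\alpha^2)$, so the condition on $\min_{i,j}P^\circ_{ij}$ holds. Finally,
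$$\Theta\ge\frac{(d-1)^3}{n^2}-(d-1)\max_{i\ne j}|P^\circ_{ij}|=\{1-o_P(1)\}\,d\alpha^2 .$$
Theorem 4(b) proves (b). $\square$
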